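# Stochastic Resonance in Excitatory Threshold Media of Arbitrary Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vilar, Solé and Rubí found stochastic resonance (SR) in a one-variable model of excitatory neural tissue, both monostable and bistable. We prove that the phenomenon belongs to the extended medium itself. We treat networks of leaky units with a step firing function and independent white noises, at any coupling strength and frequency, and study the spectral signal-to-noise ratio of a unit with nonzero total synaptic weight.

In a homogeneous excitatory medium, finite or infinite, a modulation of the threshold below an explicit amplitude gives SR at every threshold value but at most one. The estimates do not depend on size, dimension or range of the connections. A modulation of the resistance gives SR throughout the monostable regime, while below a critical threshold the signal survives as the noise vanishes.

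For arbitrary excitatory wiring, with a smaller explicit amplitude, threshold modulation gives SR on any interval of thresholds separated from the possible synaptic inputs, with at most one exception per presynaptic unit. In finite networks with inhibition but no negative feedback loop, a weak enough threshold modulation gives SR at all but finitely many thresholds. A single self-inhibitory connection can destroy the effect.

## I. Introduction

A periodic signal that leaves almost no trace in a quiet nonlinear system may become visible once noise is added. The signal-to-noise ratio (SNR) of the output then peaks at an intermediate noise level, an effect known as stochastic resonance (SR) [1,2]. Its observation in hippocampal slices [3] raised the question of when a whole neural tissue, rather than one cell, behaves in this way.

Vilar, Solé and Rubí [4], following Ref. [5], addressed this question for a purely excitatory tissue. They reduced the neural field to a single variable by assuming all-to-all coupling, and modulated either the resistance or the threshold. For a step firing function they computed the SNR at weak coupling and slow, weak modulation. They treated stronger coupling numerically. SR appeared with and without bistability, and they left spatial structure and inhibition for future work.

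Extended systems have since been studied extensively by simulation and approximate theories [6,7], which also show that SR can break down in networks [8]. The rigorous results known to us are of other kinds.

- The forbidden interval theorems [9] concern the mutual information of single neurons driven by binary signals.
- The theory of Refs. [10] concerns diffusions in fixed dimension under slow forcing, and Ref. [11] constructs the periodic state in one dimension.
- Berglund and Nader [12] estimate transition probabilities for slowly forced stochastic partial differential equations on a circle.
- Jiang, Sheng and Wang [13] show that weak noise selects stable equilibria in smooth, irreducible, unforced cooperative systems of fixed dimension.

None of these controls the spectral SNR of a recurrent network.

The difficulty lies at low noise. An extended medium can carry fronts and circulating pulses, which cross the threshold without help from the noise and can lock to the modulation. A large medium also has nucleation events somewhere at all times, so that large deviation estimates in fixed dimension do not apply.

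Our aim is to show that SR nevertheless occurs, under the conditions stated in Theorems 1–3, because the feedback is positive. The main step is to attach to each unit and time the critical threshold at which that unit switches off. We prove that its mean is almost independent of time, although the medium is being driven, and that this holds uniformly in the size of the medium.

Section II defines the model. Section III bounds the noise background and solves the high noise regime. Section IV introduces the critical threshold. Sections V and VI treat homogeneous and heterogeneous media, and Sec. VII admits inhibition. Section VIII discusses the results and their limits.

## II. Network model

The potentials of a finite or countable set of units obey

$$
dV_i=\Big[-k(t)V_i+\sum_j w_{ij}\,H\big(V_j-\theta-f_j(t)\big)\Big]dt+\sqrt{2D}\,dB_i . \tag{1}
$$

Here $H(u)=1$ for $u>0$ and $H(u)=0$ otherwise, the $B_i$ are independent Brownian motions, and $\sum_j|w_{ij}|\le\varepsilon$. We write $\varepsilon_i=\sum_jw_{ij}$. As in Ref. [4], there are two modulations, of period $T=2\pi/\omega_0$:

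- **Resistance:** $k(t)=\kappa(1+\alpha\cos\omega_0t)$ with $0<\alpha<1$, and $f_j=b_j$.
- **Threshold:** $k=\kappa$, and $f_j(t)=b_j+\alpha\cos\omega_0t$ with $\alpha>0$.

The offsets $b_j$ are bounded. A single unit with $w_{11}=\varepsilon$ is the model of Ref. [4] in the step limit. Throughout, the network is either *excitatory* ($w_{ij}\ge0$), or finite with weights of any sign.

Put $\kappa_0=\min k$, $\sigma=\sqrt{D/\kappa_0}$, and

$$
Ku(t)=\int_{-\infty}^te^{-\int_r^tk}\,u(r)\,dr,\qquad Y_i(t)=\sqrt{2D}\int_{-\infty}^te^{-\int_r^tk}\,dB_i(r).
$$

The variance of $Y_i(t)$ is at most $\sigma^2$. With $V=Y+Z$, Eq. (1) becomes

$$
Z_i=\sum_jw_{ij}Ks_j,\qquad s_j=H(Z_j+Y_j-\theta-f_j), \tag{2}
$$

so $|Z_i|\le\varepsilon/\kappa_0$.

We study the periodic state. A finite network has pathwise unique strong solutions, since its drift is linear plus bounded [14], and it has a unique $T$-periodic law [15].

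For an excitatory network we take the minimal solution of Eq. (2), which describes a medium at rest in the remote past. It is obtained by iterating Eq. (2) from $Z=0$. The iterates increase, and their limit is a solution because $H$ is left continuous. This solution is adapted, periodic in law, and nondecreasing in the field $Y-\theta$. It lies below any other solution, also on half-lines $(-\infty,t]$. For finite networks the two definitions agree.

Let $\hat u_n=T^{-1}\int_0^Te^{-in\omega_0t}u(t)\,dt$. The signal amplitude $A_i$ is the coefficient $\hat u_1$ of $u=\langle V_i\rangle$. The noise background at the driving frequency and the SNR are

$$
N_i=\limsup_{L\to\infty}\frac1L\operatorname{Var}\int_0^Le^{-i\omega_0t}V_i(t)\,dt,\qquad \mathrm{SNR}_i=\frac{2\pi|A_i|^2}{N_i}.
$$

We say that unit $i$ **exhibits SR** if $\mathrm{SNR}_i$ is positive for some $D$, tends to zero as $D\to\infty$, and has lower limit zero as $D\to0$.

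Unless otherwise stated, positive constants $c,C$ and the meaning of "small $\sigma$" depend only on $\kappa,\varepsilon,\alpha,\omega_0$, and never on the network.

We use Gaussian concentration in the following form [16]. Let $\|h\|^2=\sum_j\int\dot h_j^2\,dt$. If a real measurable functional satisfies $|F(B+h)-F(B)|\le a\|h\|$ for all such $h$, then

$$
P\big(\pm(F-\langle F\rangle)\ge r\big)\le e^{-r^2/2a^2},\qquad \operatorname{Var}F\le a^2. \tag{3}
$$

## III. Noise background and high noise levels

A small signal gives a small SNR only if feedback cannot cancel the noise at $\omega_0$. We exclude this with a blockwise version of the Chapman–Robbins variance bound [17].

**Lemma 1.** *Let $p$ be the probability that $|V_i-\theta-f_i|>2\sigma$ throughout $[0,T]$. Then $N_i\ge c\,p^2D$.*

*Proof.* Let $a_n(t)=\sin\omega_0t$ on the block $[nT,(n+1)T]$, and zero elsewhere. Define a shift $h_n$ of $B_i$ by $\dot h_n=\sigma(\dot a_n+ka_n)/\sqrt{2D}$. It adds $\sigma a_n$ to $Y_i$, and its norm $\nu$ is independent of $n$ and $D$.

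Let $\rho_n$ be the indicator that $|V_i-\theta-f_i|>\sigma$ throughout the block. We claim that on $\{\rho_n=1\}$ the shifts $\pm h_n$ leave $Z$ unchanged. For a finite network this follows from pathwise uniqueness, stopped when the distance to the threshold reaches $\sigma$ within the block.

For the minimal solution, let $\tilde Z$ correspond to the shifted noise. Since $Z$ solves the shifted equation, $\tilde Z\le Z$. The two agree up to time $nT$. If they agree up to some time, continuity shows that $\tilde Z$ solves the unshifted equation slightly beyond it. Minimality then gives $\tilde Z\ge Z$ there. Hence they always agree.

Let $F=\int_0^{mT}e^{-i\omega_0t}V_i\,dt$, and for $0\le n<m$ set

$$
M_n=\rho_n(B)\,e^{\int\dot h_ndB_i-\nu^2/2}-\rho_n(B+h_n).
$$

By the Cameron–Martin formula the $M_n$ are martingale differences, and $\langle M_n^2\rangle\le e^{\nu^2}+1$. On $\{\rho_n(B+h_n)=1\}$ the claim gives $F(B+h_n)=F(B)-i\sigma T/2$. Applying the Cameron–Martin formula to $\rho_nF$, we find

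$$
|\langle FM_n\rangle|=\tfrac12\sigma T\,\langle\rho_n(B+h_n)\rangle\ge\tfrac12\sigma Tp .
$$

Bessel's inequality yields $\operatorname{Var}F\ge m(\sigma Tp/2)^2/(e^{\nu^2}+1)$. ∎

In the rest of this section, constants may also depend on a bound $M\ge\varepsilon/\kappa_0+\sup_{j,t}|\theta+f_j(t)|$. Since $p\ge P(\min_{[0,T]}Y_i>2\sigma+M)$, Lemma 1 shows that the SNR is bounded on compact intervals of positive $D$, uniformly in the network.

**Lemma 2.** *For large $\sigma$, $\int_r^\infty|\operatorname{Cov}(s_j(t),s_j(r))|\,dt\le C$ for all $j$ and $r$.*

*Proof.* Consider first a finite network. Replace $H$ by $\Phi_m(u)=\Phi(mu)$, where $\Phi$ is smooth and rises monotonically from $0$ at $u\le0$ to $1$ at $u\ge1$.

Each $V_j$ is an Ornstein–Uhlenbeck process with an additional adapted drift bounded by $\varepsilon$. Let $Q_{u,t}$ be the transition operator without that drift. For bounded $\psi\ge0$, Itô's formula gives

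$$
\langle\psi(V_j(t))\,|\,\mathcal F_u\rangle\le\|Q_{u,t}\psi\|_\infty+\varepsilon\int_u^t\big\langle|(Q_{v,t}\psi)'|(V_j(v))\,\big|\,\mathcal F_u\big\rangle\,dv .
$$

For $t-u\le1$, the Gaussian kernel satisfies

$$
\|Q_{u,t}\psi\|_\infty\le\frac{C\|\psi\|_1}{\sigma\sqrt{t-u}},\qquad \|(Q_{u,t}\psi)'\|_q\le\frac{C\|\psi\|_q}{\sigma\sqrt{t-u}}\quad(q=1,\infty).
$$

Iterate the inequality for $\sigma\ge1$. The bound with $q=1$ gives a convergent series, and the bound with $q=\infty$ makes the remainder vanish. Conditioning on $\mathcal F_{t-1}$ covers longer intervals. Thus

$$
\langle\psi(V_j(t))\,|\,\mathcal F_u\rangle\le\chi(t-u)\|\psi\|_1,\qquad\chi(\tau)=C(1+\tau^{-1/2})/\sigma. \tag{4}
$$

Let $V(r)$ have the periodic law of Eq. (1), and let $V'$ be an independent copy. Start the smoothed dynamics at time $r$ from $(1-\lambda)V(r)+\lambda V'$. The derivative $J$ with respect to $\lambda$ obeys

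$$
\dot J_j=-kJ_j+\sum_lw_{jl}\,\Phi_m'(V_l-\theta-f_l)\,J_l,\qquad\langle|J_j(r)|\rangle\le C\sigma .
$$

Set $a(t)=\max_j\langle\Phi_m'(V_j(t)-\theta-f_j(t))\,|J_j(t)|\rangle$. Variation of constants, Eq. (4) and $\|\Phi_m'\|_1=1$ give

$$
a(t)\le C\sigma e^{-\kappa_0(t-r)}\chi(t-r)+\varepsilon\int_r^te^{-\kappa_0(t-u)}\chi(t-u)\,a(u)\,du .
$$

Since $\int_0^\infty e^{-\kappa_0\tau}\chi\,d\tau\le C/\sigma$, we obtain $\int_r^\infty a\,dt\le C$ for large $\sigma$, uniformly in $m$ and $\lambda$.

Let $\pi_t(v)$ be the mean of $s_j(t)$ given $V(r)=v$. Its smoothed versions converge to it as $m\to\infty$, by Girsanov's formula. Integration over $\lambda$ and Fatou's lemma give

$$
\int_r^\infty\langle|\pi_t(V(r))-\pi_t(V')|\rangle\,dt\le C.
$$

The covariance equals $\langle[\pi_t(V(r))-\pi_t(V')]s_j(r)\rangle$, which proves the finite case.

For an infinite excitatory network, the minimal solutions of finite subnetworks increase to the minimal solution, and so do the $s_j$. Fatou's lemma applies again. ∎

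**Proposition 1.** *As $D\to\infty$, uniformly in the network,*

$$
\begin{aligned}
D^2\,\mathrm{SNR}_i&=\tfrac18\kappa\alpha^2\varepsilon_i^2+O(D^{-1/2})&&\text{(threshold)},\\
D\,\mathrm{SNR}_i&=c_*\varepsilon_i^2+O(D^{-1/2})&&\text{(resistance)},
\end{aligned}
$$

*where $c_*>0$ depends only on $\kappa,\alpha,\omega_0$.*

*Proof.* Lemma 2 and Minkowski's inequality give $\operatorname{Var}\int_0^Le^{-i\omega_0t}Z_i\,dt\le C(L+1)$. The process $Y_i$ alone has background $n_0D$ with $n_0>0$, and $n_0=2/(\kappa^2+\omega_0^2)$ for constant $k$. Hence $N_i=n_0D+O(\sigma)$.

For the signal we use $\langle V_i\rangle=\sum_jw_{ij}K\langle s_j\rangle$.

In the resistance case, $\langle s_j\rangle=\frac12+O(1/\sigma)$. Thus $A_i=\frac12\varepsilon_i\hat z_1+O(1/\sigma)$, where $z=K1$. From $\dot z=1-kz$ we get

$$
(\kappa+i\omega_0)\hat z_1=-\tfrac12\kappa\alpha(\hat z_0+\hat z_2).
$$

Since $z>0$, we have $|\hat z_2|<\hat z_0$, so $\hat z_1\ne0$.

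In the threshold case, fix $j$ and $t$. For $r<t$ put $\tilde Y_j(r)=Y_j(r)-e^{-\kappa(t-r)}Y_j(t)$, and $\tilde Y_l=Y_l$ for $l\ne j$. Define

$$
Z^*=\sum_lw_{jl}\,K[H(\tilde Y_l)](t),\qquad R=\sum_l|w_{jl}|\,K[1_{|\tilde Y_l|\le2M}](t).
$$

Both are independent of $Y_j(t)$. Moreover $\langle Z^*\rangle=\varepsilon_j/2\kappa$ and $\langle R\rangle=O(1/\sigma)$.

Compare $s_j(t)$ with $H(U)$, where $U=Y_j(t)+Z^*-\theta-f_j(t)$. They agree if $|Y_j(t)|>M$. Otherwise $|Z_j(t)-Z^*|\le R$, so they can differ only if $|U|\le R$. By independence, this has probability $O(\langle R\rangle/\sigma)=O(\sigma^{-2})$. Therefore

$$
\langle s_j(t)\rangle=\frac12+\frac{\varepsilon_j/2\kappa-\theta-f_j(t)}{\sigma\sqrt{2\pi}}+O(\sigma^{-2}).
$$

It follows that $A_i=-\alpha\varepsilon_i/[2\sigma\sqrt{2\pi}(\kappa+i\omega_0)]+O(\sigma^{-2})$, which gives the result. ∎

When $\varepsilon_i\ne0$, SR is thus reduced to a statement about low noise.

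## IV. The critical threshold

In Secs. IV–VI the network is excitatory. For a fixed realization of the noise, $s_i(t;\theta)$ is nonincreasing in $\theta$. Define

$$
\Theta_i(t)=\sup\{\theta:s_i(t;\theta)=1\},\qquad\mu_i(t)=\langle\Theta_i(t)\rangle .
$$

Coupling all values of a parameter in this way is customary in percolation, and underlies the median process of Damron and Sen [18]. The next estimate is a Gaussian counterpart of the sharp threshold property of increasing events [19].

The variable $\Theta_i(t)$ lies between $Y_i(t)-f_i(t)$ and $Y_i(t)-f_i(t)+\varepsilon_iK1(t)$. It increases with $Y$, and adding a constant to the whole field $Y$ adds that constant to it. It is therefore 1-Lipschitz in the supremum norm of $Y$. A shift $h$ of the noise changes every $Y_j(r)$ by at most $\sigma\|h\|$. Equation (3) gives

$$
P\big(\pm(\Theta_i(t)-\mu_i(t))\ge r\big)\le e^{-r^2/2\sigma^2}. \tag{5}
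$$

This does not yet limit the signal, because the periodic function $\mu_i(t)$ might follow the modulation. To study it, define

$$
\begin{aligned}
E_i(\theta)&=\{t:\mu_i(t)>\theta\},& z_i(t;\theta)&=\sum_jw_{ij}K1_{E_j(\theta)}(t),\\
g_i(t;\theta)&=z_i(t;\theta)-\theta-f_i(t),& G_i(\theta)&=\{t:g_i(t;\theta)>0\}.
\end{aligned}
$$

The function $z_i$ is nonincreasing in $\theta$. The function $g_i$ is Lipschitz in $t$, with a constant $\Gamma\le C$. Put $\delta=2\sigma\sqrt{\ln(1/\sigma)}$, so that $e^{-\delta^2/2\sigma^2}=\sigma^2$.

**Lemma 3.** *For small $\sigma$, and all $i$ and $\theta$,*

$$
E_i(\theta+3\delta)\subset G_i(\theta)\subset E_i(\theta-3\delta). \tag{6}
$$

*Proof.* If $r\in E_j(\theta)$, Eq. (5) gives $P(s_j(r;\theta-2\delta)=0)\le\sigma^2$. Hence

$$
\big\langle[z_i(t;\theta)-Z_i(t;\theta-2\delta)]_+\big\rangle\le C\sigma^2.
$$

By Markov's inequality and the Gaussian tail of $Y_i$, with probability above $1/2$ we have $Z_i(t;\theta-2\delta)+Y_i(t)>z_i(t;\theta)-2\delta$. If $t\in G_i(\theta)$, this event implies $\Theta_i(t)\ge\theta-2\delta$. Equation (5) then forces $\mu_i(t)>\theta-3\delta$.

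In the same way, $P(s_j(r;\theta+2\delta)=1)\le\sigma^2$ for $r\notin E_j(\theta)$. With probability above $1/2$ we therefore have $Z_i(t;\theta+2\delta)+Y_i(t)<z_i(t;\theta)+2\delta$. If $t\notin G_i(\theta)$, this implies $\Theta_i(t)\le\theta+2\delta$, and so $\mu_i(t)<\theta+3\delta$. ∎

Thus the level sets of $\mu$ almost solve the noiseless equation, and they are nested. We will show that this is incompatible with switching. The following lemma then bounds the SNR.

**Lemma 4.** *Let $\sigma$ be small. Suppose there are $\bar s_j\in\{0,1\}$ such that $P(s_j(t)\ne\bar s_j)\le\eta\le\sigma^2$ for all $t$ and all $j$ with $w_{ij}>0$. Suppose that $\bar z=\sum_jw_{ij}\bar s_jK1$ satisfies $|\bar z-\theta-f_i|\ge\delta$ at all times. Then $N_i\ge cD$, and $A_i$ is within $C\eta$ of the first Fourier coefficient of $\bar z$. If $\bar z$ is constant, $\mathrm{SNR}_i\le C\eta^2/D$.*

*Proof.* Equation (2) gives $\langle\sup_{[0,T]}|Z_i-\bar z|\rangle\le C\eta$, which proves the statement about $A_i$. With probability tending to one, this supremum is below $\sigma$ and $\sup_{[0,T]}|Y_i|<\delta/2$. Since $\delta/\sigma\to\infty$, Lemma 1 applies with $p\ge1/2$. ∎

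## V. Oscillations of the resistance and of the threshold in homogeneous media

Call two units equivalent if some permutation preserving $w$ and $b$ maps one to the other. Equivalent units have the same $\mu_i$.

An excitatory medium is *homogeneous* if all units are equivalent, $b_i=0$ and $\varepsilon_i=\varepsilon>0$. Examples are the lattice versions, in any dimension, of the field equation of Ref. [4], with any nonnegative summable translation-invariant kernel. The kernel need not be symmetric.

We drop the index $i$. A permanently active noiseless state exists only for $\theta$ up to $\theta_a=\min_t[\varepsilon K1(t)-f(t)]$. We call the medium monostable when $\theta>\theta_a$.

**Theorem 1.** *Let the medium be homogeneous, finite or infinite. Let either the resistance be modulated, with any $0<\alpha<1$, or the threshold, with*

$$
\alpha\sqrt{1+\omega_0^2/\kappa^2}<\varepsilon/2\kappa . \tag{7}
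$$

*For small $\sigma$ there is a number $\theta_c(D)\le\theta_a+\ell$, where $\ell=C\sigma\ln^{3/2}(1/\sigma)$, with the following properties. Whenever $d=|\theta-\theta_c|\ge\ell$:*

*(a) For threshold modulation, and for resistance modulation with $\theta>\theta_c$,*

$$
\mathrm{SNR}\le e^{-(d-\ell)^2/\sigma^2}. \tag{8}
$$

*(b) For resistance modulation with $\theta<\theta_c$, the amplitude $A$ is within $e^{-(d-\ell)^2/2\sigma^2}$ of the nonzero first Fourier coefficient of $\varepsilon K1$.*

*For threshold modulation in a finite medium, $|\theta_c-\varepsilon/2\kappa|<\ell$.*

*Proof.* Let $q(t;\theta)=k(t)[\theta+f(t)]+\dot f(t)$. There are $\theta_*$ and $\beta>0$ such that $q\le\varepsilon-\beta$ for $\theta\le\theta_*$, and $q\ge\beta$ for $\theta\ge\theta_*$. For threshold modulation take $\theta_*=\varepsilon/2\kappa$ and use Eq. (7). For resistance modulation take $\theta_*=\varepsilon/4\kappa$.

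*Step 1: activity spreads in time.* Let $\theta\le\theta_*$ and $t_0\in E(\theta)$. Put $\theta'=\theta-3\delta$. By Eq. (6), $g(t_0;\theta')>0$. The Lipschitz bound then gives

$$
[t_0,t_0+\delta/\Gamma]\subset G(\theta'-\delta)\subset E(\theta'-4\delta).
$$

Suppose that $[t_0,t_0+\tau]\subset E(\theta'')$ for some $\theta''\le\theta'$ and $\tau\le T$. The function $u(t)=z(t;\theta'')-\theta'-f(t)$ is positive at $t_0$. On this interval,

$$
\dot u=-ku+\varepsilon-q(t;\theta')\ge-ku+\beta .
$$

Hence $u$ stays positive and $u(t_0+\tau)\ge c\tau$. Being $\Gamma$-Lipschitz, it is positive on $[t_0,t_0+v\tau]$, where $v=1+c/2\Gamma$. Since $u\le g(\cdot\,;\theta'')$, Eq. (6) gives $[t_0,t_0+v\tau]\subset E(\theta''-3\delta)$.

Each repetition multiplies the length by $v$ and lowers the level by $3\delta$. After $O(\ln(1/\delta))$ repetitions the length exceeds $T$. For some $\ell_0$ with $5\delta\le\ell_0\le C\sigma\ln^{3/2}(1/\sigma)$, we conclude that

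$$
\theta\le\theta_*,\quad E(\theta)\ne\emptyset\quad\Longrightarrow\quad E(\theta-\ell_0)=\mathbb R .
$$

*Step 2: so does inactivity.* Let $\theta\ge\theta_*$, $t_0\notin E(\theta)$ and $\theta'=\theta+3\delta$. Then $g(t_0;\theta')\le0$, and $[t_0,t_0+\delta/\Gamma]$ misses $E(\theta'+4\delta)$.

Suppose $[t_0,t_0+\tau]$ misses $E(\theta'')$, with $\theta''\ge\theta'$. The same function $u$ now satisfies $u(t_0)\le0$ and $\dot u\le-ku-\beta$, and it bounds $g(\cdot\,;\theta'')$ from above. As before, $[t_0,t_0+v\tau]$ misses $E(\theta''+3\delta)$. Hence $E(\theta+\ell_0)=\emptyset$.

*Step 3: conclusion.* Let $\theta_c$ be the midpoint of $\inf\mu$ and $\sup\mu$. If $\mu$ is not constant, $E(\theta_c)$ is neither empty nor all of $\mathbb R$. One of the two steps then applies at $\theta_c$, and gives

$$
|\mu(t)-\theta_c|\le\ell_0\quad\text{for all }t. \tag{9}
$$

Since $\mu\le\varepsilon K1-f$, we have $\theta_c\le\theta_a+\ell_0$.

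Take $\ell=2\ell_0$, $d\ge\ell$ and $\bar s=1_{\theta<\theta_c}$. By Eqs. (5) and (9),

$$
P(s(t)\ne\bar s)\le e^{-(d-\ell_0)^2/2\sigma^2}\le\sigma^2e^{-(d-\ell)^2/2\sigma^2}. \tag{10}
$$

It remains to check the margin required in Lemma 4.

- If $\theta<\theta_c$, then $E(\theta+4\delta)=\mathbb R$. Hence $G(\theta+\delta)=\mathbb R$, and $\varepsilon K1>\theta+f+\delta$.
- If $\theta>\theta_c$, then $E(\theta-4\delta)=\emptyset$. Hence $G(\theta-\delta)=\emptyset$, and $\theta+f\ge\delta$.

Lemma 4 and Eq. (10) now give (a) and (b). The coefficient in (b) was shown to be nonzero in Proposition 1.

Finally, consider threshold modulation in a finite medium at $\theta=\varepsilon/2\kappa$. The map $V\to\varepsilon/\kappa-V$, $B\to-B$, $t\to t+T/2$ preserves Eq. (1), since the time spent exactly at threshold has measure zero. Uniqueness of the periodic law gives $\langle s(t)\rangle+\langle s(t+T/2)\rangle=1$. This contradicts Eq. (10) unless $|\theta_c-\varepsilon/2\kappa|<\ell$. ∎

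**Corollary.** *Let the medium be homogeneous.*

*(i) Under threshold modulation satisfying Eq. (7), it exhibits SR for every real $\theta$ with at most one exception.*

*(ii) If it is moreover finite, the exception can only be $\varepsilon/2\kappa$. For any other $\theta$, the SNR tends to zero at both ends uniformly in the medium. Its supremum is finite and positive, and is approached within a compact interval of positive noise levels that does not depend on the medium.*

*(iii) Under resistance modulation, it exhibits SR for every $\theta>\theta_a$.*

*Proof.* Under threshold modulation, Eq. (8) gives lower limit zero unless $\theta_c(D)\to\theta$ as $D\to0$. This can happen for at most one $\theta$. The remaining statements follow from the bounds on $\theta_c$, Proposition 1 and the remark after Lemma 1. ∎

## VI. Variation of the threshold in heterogeneous networks

We now allow any excitatory wiring. Different units may be active at different phases of the modulation, so the argument of Sec. V no longer applies.

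Let $\mathcal A$ be the set of numbers

$$
\kappa^{-1}\sum_{j\in S}w_{ij}-b_i,
$$

where $i$ is any unit and $S$ is any union of equivalence classes. These are the possible steady inputs. In a finite network $\mathcal A$ is finite. If $b_i=0$ and all weights are multiples of a quantum $w_0$, then $\mathcal A\subset(w_0/\kappa)\mathbb Z$, whatever the size and wiring.

**Theorem 2.** *Consider threshold modulation in an excitatory network, finite or infinite. Let $I$ be a compact interval at distance at least $\gamma>0$ from $\mathcal A$, and suppose that*

$$
\alpha\Big[1+\frac{\omega_0}{2\kappa}\big(e^{\kappa T}-1\big)\Big]<\gamma . \tag{11}
$$

*For small $\sigma$ there are numbers $\theta_j^c(D)\in I$, depending only on the class of $j$, such that*

$$
\mathrm{SNR}_i\le e^{-(d-\ell)^2/\sigma^2}
$$

*whenever $\theta\in I$ and $d=\inf_{j:\,w_{ij}>0}|\theta-\theta_j^c|\ge\ell=C\sigma\ln^{3/2}(1/\sigma)$. The constants depend only on $\kappa,\varepsilon,\alpha,\omega_0,\gamma$.*

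*Consequently, a unit receiving connections from $m$ classes, $1\le m<\infty$, exhibits SR for every $\theta\in I$ with at most $m$ exceptions.*

*Proof.* For $E\subset\mathbb R$, let $E^\tau$ be its open $\tau$-neighborhood. We will show that widening all input pulses by $\tau$ widens the output pulses by a strictly larger amount.

Set $Q=e^{-\kappa T}$ and $\varrho=(1-Q)/(1+Q)$. Equation (11) says that $\alpha\omega_0<(\varrho^{-1}-1)\kappa(\gamma-\alpha)$. We can therefore fix $1<v<\varrho^{-1}$ and $\beta>0$ with

$$
(\varrho^{-1}-v)\,\kappa\,(\gamma-\alpha-2\beta)\ge v\alpha\omega_0 . \tag{12}
$$

*Step 1: widening.* Let $\theta'$ be within $\beta$ of $I$, and define

$$
\zeta(t,\tau)=\sum_jw_{ij}K1_{E_j(\theta')^\tau}(t).
$$

We claim that

$$
\zeta(t,\tau)>\theta'+f_i(t)\quad\text{for all }t\in G_i(\theta')^{v\tau}. \tag{13}
$$

For $\tau>0$, each periodic set $E_j(\theta')^\tau$ is empty, the whole line, or a union of at most $T/2\tau$ intervals per period. Their endpoints move at unit speed as $\tau$ grows. Mergers occur at finitely many values of $\tau$ in any compact subset of $(0,\infty)$.

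Away from mergers and endpoints,

$$
\partial_\tau K1_{E_j^\tau}=a_++a_-,\qquad\partial_tK1_{E_j^\tau}=a_+-a_- .
$$

Here $a_+$ and $a_-$ are the sums of $e^{-\kappa(t-x)}$ over the left and right endpoints $x<t$, respectively. Each period contains equally many endpoints of the two kinds, so $a_\pm\ge Qa_\mp$. Summing over $j$ gives

$$
|\partial_t\zeta|\le\varrho\,\partial_\tau\zeta . \tag{14}
$$

The units $j$ with $t\in E_j(\theta')^\tau$ form a union of classes. Thus $\partial_t\zeta=\kappa(a+b_i-\zeta)$ for some $a\in\mathcal A$. It follows that

$$
|\zeta-\theta'-f_i|\le\beta\quad\Longrightarrow\quad|\partial_t\zeta|\ge\kappa(\gamma-\alpha-2\beta). \tag{15}
$$

Take $t_0\in G_i(\theta')$ and a slope $|\lambda|\le v$ with $|\lambda|\ne1$. Consider

$$
u(\tau)=\zeta(t_0+\lambda\tau,\tau)-\theta'-f_i(t_0+\lambda\tau).
$$

This function is locally Lipschitz for $\tau>0$, and its lower limit at zero is at least $g_i(t_0;\theta')>0$. The line meets endpoints and mergers only for countably many $\tau$. Almost everywhere on $\{|u|\le\beta\}$, Eqs. (12), (14) and (15) give

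$$
u'\ge(\varrho^{-1}-v)|\partial_t\zeta|-v\alpha\omega_0\ge0 .
$$

Hence $u\ge\min\{g_i(t_0;\theta'),\beta\}>0$ for all $\tau$. By continuity this also holds for $|\lambda|=1$, which proves Eq. (13).

*Step 2: iteration.* Suppose that $\theta''\le\theta'$ and that $E_j(\theta')^\tau\subset E_j(\theta'')$ for all $j$. Then $z_i(\cdot\,;\theta'')\ge\zeta(\cdot\,,\tau)$. By Eq. (13), $G_i(\theta')^{v\tau}\subset G_i(\theta'')$. Equation (6) turns this into

$$
E_i(\theta'+3\delta)^{v\tau}\subset E_i(\theta''-3\delta)\quad\text{for all }i .
$$

To start the iteration, note that Eq. (6) and the Lipschitz bound give $E_i(\theta_0+3\delta)^{\delta/\Gamma}\subset E_i(\theta_0-4\delta)$ for any $\theta_0$.

Let $n=O(\ln(1/\delta))$ be the least integer with $v^n\delta/\Gamma>T$. Given $\theta\in I$, take $\theta_0=\theta-3(n+1)\delta$. For small $\sigma$, every level $\theta'$ used in the iteration is within $\beta$ of $I$. After $n$ steps, with $\ell_0=(6n+7)\delta$, we obtain

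$$
\theta\in I,\quad E_i(\theta)\ne\emptyset\quad\Longrightarrow\quad E_i(\theta-\ell_0)=\mathbb R . \tag{16}
$$

*Step 3: conclusion.* Let $\theta_j^c$ be the point of $I$ nearest to $\sup_t\mu_j(t)$, and let $\theta\in I$. If $\theta>\theta_j^c$, then $\mu_j\le\theta_j^c$ at all times. If $\theta<\theta_j^c$, then Eq. (16) gives $\mu_j\ge\theta_j^c-\ell_0$ at all times.

With $\ell=2\ell_0$ and $\bar s_j=1_{\theta<\theta_j^c}$, Eq. (10) therefore holds for every presynaptic unit $j$. The function $\bar z$ of Lemma 4 is constant, and $\bar z-b_i\in\mathcal A$. Its distance from $\theta+f_i$ is at least $\gamma-\alpha\ge\delta$. Lemma 4 gives the bound on the SNR.

Finally, take any $m+1$ distinct thresholds in $I$. At each small $D$, one of them is a fixed distance away from all $m$ numbers $\theta_j^c$. The same one has this property along some sequence $D\to0$, and by Proposition 1 it exhibits SR. ∎

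## VII. Inhibitory connections

A *negative loop* is a directed cycle, possibly of length one, whose weights have a negative product. Networks without such loops may contain inhibition, for instance between competing populations. They are the coherent systems of Ref. [20].

The next proof shows that, in such a network, an arbitrarily cheap fluctuation ends any ongoing switching. Cheap escape from unstable sets is also the strategy of Ref. [13]. Comparing a solution with its own time shifts is a classical idea in the theory of cooperative systems [21].

**Theorem 3.** *Consider threshold modulation in a finite network without negative loops. Let $\theta$ differ from the finitely many numbers $\kappa^{-1}\sum_{j\in S}w_{ij}-b_i$, where $i$ is any unit and $S$ any set of units. There are $\alpha_1,c>0$, depending on the network and on $\theta$ but not on $\omega_0$, such that for $0<\alpha<\alpha_1$ and all sufficiently small $D$,*

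$$
\mathrm{SNR}_i\le e^{-c/D}.
$$

*In particular, every unit with $\varepsilon_i\ne0$ exhibits SR.*

*Proof.* Constants may now depend on the network and on $\theta$. Let $n$ be the number of units and $\gamma$ the distance from $\theta$ to the excluded numbers. Put $e_i=Y_i-\alpha\cos\omega_0t$. Vector norms are maximum norms.

Consider a set of units that contains all its own inputs. Call it *trapped* if there is a pattern $\bar s$ on it such that, with $\bar z=w\bar s/\kappa$,

$$
\bar s_i=H(\bar z_i-\theta-b_i),\qquad|Z_i-\bar z_i|\le\gamma/4 .
$$

As long as $|e|\le\gamma/2$, a trapped set stays trapped, keeps $s=\bar s$, and remains at least $\gamma/4$ away from threshold.

Order the strongly connected components so that inputs come first. Let $h>0$ be small, with $(4n+1)h\le\gamma/4$, and let $\alpha\le h/4$.

*Step 1: trapping one more component.* Suppose that the earlier components are trapped. The next component is strongly connected and has no negative loop. It therefore admits signs $\tau_j=\pm1$ with $\tau_i\tau_jw_{ij}\ge0$ inside it [22].

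Put $x_j=\tau_j(Z_j-\theta-b_j)$. Let $\tilde s_j=s_j$ if $\tau_j=1$, and $\tilde s_j=1-s_j$ otherwise. On this component,

$$
\dot x_i=-\kappa x_i+\sum_j|w_{ij}|\tilde s_j+\text{const},\qquad|\dot x|\le2\varepsilon .
$$

Here $\tilde s_j$ is $1$ when $x_j+\tau_je_j>0$, and $0$ when $x_j+\tau_je_j<0$.

Choose $L_0$ with $(2\varepsilon/\kappa)e^{-\kappa L_0}\le\gamma/4$. Set $t_0=h/4\varepsilon$ and $L=L_0(1+2\varepsilon/\kappa h)$.

For $l=0,\dots,n$, define a control $u^l$ on $[-t_0,L]$. On the component, $u_j^l$ rises linearly from zero to $4lh\tau_j$ during $[-t_0,0]$ and then stays constant. Elsewhere it is zero. Let *tube $l$* be the set of inputs with $|e-u^l|\le h$.

Take solutions $x$ and $y$ with the same value at time $-t_0$, driven by inputs in tubes $l<l'$. At time zero they differ by at most $h$. For $|\lambda-1|\le\kappa h/2\varepsilon$, let $\Delta(t)=x(\lambda t)-y(t)$.

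While all $\Delta_j<2h$, the separation of the tubes gives $\tilde s^x_j(\lambda t)\le\tilde s^y_j(t)$. Hence $\dot\Delta_j\le-\kappa\Delta_j+\kappa h$, and the inequalities $\Delta_j\le h$ persist.

Any two times $t,t'$ in the window $[L-L_0,L]$ are related by such a $\lambda$. Therefore

$$
x_j(t')+\tau_je_j^x(t')<y_j(t)+\tau_je_j^y(t).
$$

So, for each unit $j$, at most one tube contains an input for which $j$ touches its threshold during the window. There are $n+1$ tubes and at most $n$ units. In some tube, depending on the starting point, no solution touches any threshold of the component during the window.

For inputs in that tube, the firing pattern of the component is constant over a time $L_0$. By the choice of $L_0$, the component is trapped at time $L$.

*Step 2: the cost.* Start from any state with $|Y|\le\gamma/4$. Wait until the free decay of $Y$ has reduced it to $h/4$. For small $D$, with probability at least $1/2$, the new noise stays below $h/4$ meanwhile. Then $|Y|\le h/2$, and we select the tube given by Step 1.

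The input lies in that tube if the subsequent contribution of the noise to $Y$ stays within $h/4$ of $u^l$. By the Cameron–Martin formula and the symmetry of a centered tube, for small $D$ this has probability at least

$$
\frac12\exp\Big(-\frac1{4D}\sum_j\int(\dot u_j^l+\kappa u_j^l)^2dt\Big)\ge\frac12e^{-Ch/D}.
$$

We used $h^2/t_0=O(h)$ and $h^2L=O(h)$. Throughout the procedure $|e|\le\gamma/2$, and at its end $|Y|\le\gamma/4$.

Repeating this for every component defines a trial of fixed duration $R=R(h)$. From any state with $|Y|\le\gamma/4$, it traps the whole network with conditional probability at least $e^{-C'h/D}$, for small $D$. The constant $C'$ is independent of $h$.

*Step 3: conclusion.* Fix $c_0>0$ such that $P(\sup_{[0,1]}|Y|>\gamma/4)\le e^{-c_0/D}$ for small $D$. Choose $h$ with $C'h\le c_0/4$, and put $\alpha_1=h/4$.

Consider $m=\lceil e^{c_0/2D}\rceil$ consecutive trials ending at time zero. Outside an event of probability at most

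$$
(mR+T+1)e^{-c_0/D}+(1-e^{-c_0/4D})^m\le e^{-c_0/3D},
$$

some trial succeeds and $|Y|\le\gamma/4$ on $[-mR,T]$. The network is then trapped throughout $[0,T]$.

The first Fourier coefficient of each $\langle s_j\rangle$ is consequently at most $e^{-c_0/3D}$ in modulus, and $|A_i|\le Ce^{-c_0/3D}$. Lemma 1 applies with $p\ge1/2$, which gives the bound on the SNR. Proposition 1 completes the proof. ∎

The hypothesis on loops cannot be dropped, even for one unit.

**Proposition 2.** *Consider threshold modulation for a single unit with $w_{11}=-\varepsilon$ and $b_1=0$. Suppose that*

$$
\beta=\min\{-\theta,\ \theta+\varepsilon/\kappa\}-\alpha\sqrt{1+\omega_0^2/\kappa^2}>0 .
$$

*Then $\mathrm{SNR}\ge c/D$ for small $D$, with $c$ depending also on $\theta$. The unit does not exhibit SR.*

*Proof.* The drift of $y=V-\theta-\alpha\cos\omega_0t$ points towards zero and has modulus at least $\kappa\beta$. Itô's formula gives $d\langle y^2\rangle/dt\le-2\kappa\beta\langle|y|\rangle+2D$. The period average of $\langle|y|\rangle$ is thus at most $D/\kappa\beta$, and $A\to\alpha/2$.

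Since $-\varepsilon H$ is nonincreasing, solutions contract at rate at least $\kappa$. Hence $\int_0^Le^{-i\omega_0t}V\,dt$ is Lipschitz in $V(0)$ with constant $1/\kappa$, and in the noise with constant $\sqrt{2DL}/\kappa$. Applying Eq. (3) to its real and imaginary parts gives $N\le4D/\kappa^2$. ∎

## VIII. Discussion

The indifference of SR to bistability, observed in Ref. [4], reflects a much wider fact. Under the hypotheses of our theorems, neither the number of stable states, nor the geometry, nor the existence of a potential matters. With positive feedback, weak noise suppresses switching locked to the modulation, so the periodic signal requires a finite noise level. A negative loop can instead pin a unit to its threshold, and the unit then transmits the signal with almost no noise.

The weak-coupling result of Ref. [4] for threshold modulation is $\mathrm{SNR}\propto\kappa\alpha^2\varepsilon^2D^{-2}e^{-\kappa\theta^2/D}$. Its high noise tail is exact, up to normalization, at every coupling and frequency. Its exponential factor survives in Eq. (8) as an upper bound, with the distance to a critical threshold in place of $\theta$. The two modulations differ in one respect: below $\theta_c$, an oscillating resistance produces a signal that needs no noise.

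Several questions remain open.

- We have not proved that the maximum is unique.
- We have not decided whether the exceptional thresholds of Theorems 1 and 2 ever occur. Theorem 3 removes them for finite networks, at generic thresholds and small amplitude.
- The amplitude allowed by Eq. (11) tends to $\gamma/(1+\pi)$ at high frequency, but is exponentially small at low frequency. We do not know the optimal bound.
- We have not shown that negative loops of every length can destroy SR.

Finally, our results concern the local potential, independent noises and the step firing function. They do not cover the finite gain used in the simulations of Ref. [4].
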